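\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gsn}{\mathcal{N}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\target}{\nu_*}
\newcommand{\eps}{\epsilon}
\newcommand{\ren}[2]{R_{#1}(#2\,|\,\target)}
\newcommand{\chisq}[1]{\chi^2(#1\,|\,\target)}

\title{Chi-Squared and R\'enyi Convergence of Langevin Monte Carlo\\
via One-Step Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Erdogdu, Hosseinzadeh and Zhang that
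Langevin Monte Carlo (LMC), started from a Gaussian, samples from
$\target=e^{-f}$ to accuracy $\eps$ in Chi-squared and R\'enyi divergence
within $\tO(\lambda^2d/\eps)$ steps, where $\lambda$ is the log-Sobolev
constant. One step of LMC is dominated pointwise by one step of the Langevin
diffusion times an explicit weight. H\"older's inequality removes the weight
at a small cost in integrability, and the hypercontractivity of the diffusion
more than covers this cost. The theorem then follows by summing a geometric
series. The proof contains no differential inequality and no moment or tail
estimate for the iterates. It uses only the log-Sobolev inequality and a
Lipschitz gradient, has explicit constants, and treats all R\'enyi orders and
all iteration counts at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\target=e^{-f}$ be a probability density on $\R^d$. The Langevin Monte
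Carlo (LMC) algorithm with step size $\eta>0$ is the Markov chain
\begin{equation}\label{eq:lmc}
 x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,W_k,
\end{equation}
driven by independent standard Gaussian vectors $W_k$. Each step imitates, for
time $\eta$, the Langevin diffusion
\begin{equation}\label{eq:sde}
 dz_t=-\nabla f(z_t)\,dt+\sqrt2\,dB_t,
\end{equation}
which leaves $\target$ invariant. We compare the law $\rho_k$ of $x_k$ with the
target in R\'enyi divergence of order $\alpha>1$ and in Chi-squared divergence.
With $\|\cdot\|_\alpha$ the norm of $L^\alpha(\target)$, these are
\begin{equation}\label{eq:div}
 \ren{\alpha}{\rho}=\frac{\alpha}{\alpha-1}
 \log\Big\|\frac{\rho}{\target}\Big\|_\alpha
 \quad\text{and}\quad
 \chisq{\rho}=e^{\ren{2}{\rho}}-1 .
\end{equation}
The target satisfies the logarithmic Sobolev inequality with constant $\lambda$
if, for all densities $\rho$,
\begin{equation}\label{eq:lsi}\tag{LSI}
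 \int\rho\log\frac{\rho}{\target}\,dx\le\frac\lambda2
 \int\Big|\nabla\log\frac{\rho}{\target}\Big|^2\rho\,dx .
\end{equation}

Erdogdu, Hosseinzadeh and Zhang \cite[Theorems 4 and 8]{EHZ22} considered
potentials that have an $L$-Lipschitz gradient and are strongly dissipative:
\begin{equation}\label{eq:diss}
 \langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge m|x-y|^2-b,
 \qquad m>0,\ b\ge0.
\end{equation}
They proved that $\tO(\alpha^4\lambda^2L^4m^{-2}(b+d)/\eps)$ steps from a
Gaussian start give $R_\alpha\le\eps$, and likewise for $\chi^2$. Their proof
differentiates the divergence along an interpolation of the chain. In this
derivative the discretization error is weighted by a power of the density
ratio, which is the very quantity one wants to bound. Controlling that weighted
error is the main work in \cite{EHZ22}, and also in the shorter proof of Chewi,
Erdogdu, Li, Shen and Zhang \cite{CEL25}.

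We bound an operator norm of the LMC kernel instead. The law of the iterates
does not appear in this norm, so the weighted error never arises. The outcome
is as follows.
\begin{itemize}
\item We prove both theorems of \cite{EHZ22} in full
(Corollary~\ref{cor:ehz}). The tools are H\"older's inequality, a Gaussian
integral, and two textbook theorems about the diffusion: Girsanov's formula and
Gross's hypercontractivity.
\item The same argument gives more. Without \eqref{eq:diss}, for every
$\alpha>1$, every $n\ge0$ and every $\eta\le1/(8\alpha\sqrt{\lambda L^3})$,
\[
 \ren{\alpha}{\rho_n}\le\alpha e^{-n\eta/(3\lambda)}\ren{\alpha}{\rho_0}
 +20\,\alpha\lambda L^2d\,\eta .
\]
This yields the rate $\tO(\alpha\lambda^2L^2d/\eps)$ first obtained in
\cite[Theorem 4]{CEL25}, and it allows larger steps than the restriction
$\eta<1/(192\alpha^2\lambda L^2)$ imposed there.
\end{itemize}

Section~\ref{sec:onestep} develops the one-step bound, and
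Section~\ref{sec:main} states the convergence theorems. Examples and closing
remarks are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.
Appendix~\ref{app:proofs} completes the proofs, and Appendix~\ref{app:useful}
records the standard facts that we use.

\medskip\noindent\textbf{Related work.}
Vempala and Wibisono \cite{VW19} obtained the rate $\tO(d/\eps)$ in KL
divergence under \eqref{eq:lsi}. Ganesh and Talwar \cite{GT20} obtained
$\tO(d/\eps^2)$ in R\'enyi divergence for strongly convex potentials. The
two-phase proof of \cite{EHZ22} combines these two methods. The simplest
earlier proof that we know is that of \cite[Theorem 4]{CEL25}. It derives a
differential inequality from the Fokker--Planck equation of the interpolation
and rewrites the weighted error as an expectation under a tilted law. Under
that law it bounds the gradient by a Fisher information, and it bounds the
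Brownian increment by the Donsker--Varadhan principle and a further use of
\eqref{eq:lsi}. Both are then absorbed into the dissipation term. A second
differential inequality, with a time-dependent order, makes the rate linear in
$\alpha$. We keep the idea of a varying order and need none of the other steps.
The recent R\'enyi estimates in \cite{XZZ26,XZ26} also proceed by interpolation.

The ingredients of our proof are known. Using hypercontractivity to absorb a
multiplicative weight goes back to Nelson and Segal; see \cite{SH72}. This
device has been combined with Girsanov's formula to study diffusions with
perturbed drift \cite{Cat05,Wan17}. In sampling, \cite{XZZ26} spend a
hypercontractive gain on a change of target, and \cite{CCRZ26} handle inexact
kernels by H\"older's inequality with one large exponent. Lemma~\ref{lem:point}
is a routine Girsanov estimate of the kind found in \cite{CEL25,AC24}.
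Lemma~\ref{lem:grad} is the known sub-Gaussianity of $\nabla f$ under the
target; see \cite{Neg22} and \cite[Lemma 4]{CKMM25}. We prove both lemmas here.
Our contribution is to combine them at the scale of a single step
(Lemma~\ref{lem:step}) and to observe that this suffices for the whole theorem.

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $|\cdot|$, $a\wedge b=\min(a,b)$, and $\tO$ hides
logarithmic factors. For measurable $g\ge0$, the transition operators of LMC
and of the diffusion are
\[
 Pg(x)=\E[g(x_1)\mid x_0=x],\qquad Qg(x)=\E[g(z_\eta)\mid z_0=x].
\]
We write $\rho P$ for the density of $x_1$ when $x_0\sim\rho$. Norms and
divergences may be infinite. For $W\sim\Gsn(0,\id)$ we use the bound
\begin{equation}\label{eq:gauss}
 \E\,e^{c|W|^2}=(1-2c)^{-d/2}\le e^{2cd},\qquad 0\le c\le\tfrac14 .
\end{equation}

\section{One-Step Analysis: Motivation and Assumption}\label{sec:onestep}

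Under \eqref{eq:lsi}, Gross's theorem (Lemma~\ref{lem:gross}) says that the
diffusion improves integrability:
\begin{equation}\label{eq:hyper}
 \|Qh\|_v\le\|h\|_u\qquad\text{if }\ 1<u\le v\ \text{ and }\
 \frac{v-1}{u-1}\le e^{2\eta/\lambda}.
\end{equation}
By duality, the $L^\alpha$ norm of the density ratio after a step is bounded by
a norm of lower order before the step. A density ratio has $L^1$ norm one, so
lowering the order repeatedly proves convergence.

\medskip\noindent\textbf{Motivating example.}
Let $\target=\Gsn(0,\id)$, so that $\lambda=1$, and start the diffusion from
$\Gsn(\mu,\id)$. Its law at time $t$ is $\pi_t=\Gsn(e^{-t}\mu,\id)$, and
\[
 \log\|\pi_t/\target\|_\alpha=\tfrac12(\alpha-1)e^{-2t}|\mu|^2
 =\log\|\pi_0/\target\|_{1+(\alpha-1)e^{-2t}} .
\]
Here the decrease of the order accounts exactly for the decay of the
divergence. We will show that LMC also lowers the order, at a comparable speed
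and with a small error per step.

\begin{assumption}\label{as}
The gradient of $f$ is $L$-Lipschitz, and $\target=e^{-f}$ satisfies
\eqref{eq:lsi} with constant $\lambda$.
\end{assumption}

\noindent\textbf{Pointwise comparison.}
We first compare $P$ with $Q$ from a fixed starting point. The only randomness
is then one Brownian path.

\begin{lemma}\label{lem:point}
Let $\nabla f$ be $L$-Lipschitz, $\alpha>1$ and $\alpha L\eta\le1/8$. Put
$\theta=2(\alpha-1)$ and $r=1+1/\theta$. For all $x\in\R^d$ and $g\ge0$,
\[
 Pg(x)\le e^{\theta V(x)}\,\big(Q(g^r)(x)\big)^{1/r},
 \qquad\text{where }\ V(x)=L^2\eta^2\big(4d+\eta|\nabla f(x)|^2\big).
\]
\end{lemma}

\begin{proof}
Let $X_t=x-t\nabla f(x)+\sqrt2B_t$, so that $Pg(x)=\E g(X_\eta)$. Define
\[
 u_t=\frac{\nabla f(x)-\nabla f(X_t)}{\sqrt2},\quad
 J=\int_0^\eta\langle u_t,dB_t\rangle,\quad
 A=\int_0^\eta|u_t|^2dt,\quad M=e^{J-A/2}.
\]
Smoothness gives $|u_t|^2\le L^2(\eta^2|\nabla f(x)|^2+2|B_t|^2)$. For
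$0\le a\le8\alpha^2$ we have $2aL^2\eta^2\le1/4$, so Jensen's inequality and
\eqref{eq:gauss} give
\begin{equation}\label{eq:mgf}
 \E e^{aA}\le\frac1\eta\int_0^\eta\E e^{a\eta|u_t|^2}dt
 \le e^{aL^2\eta^3|\nabla f(x)|^2}\,\E e^{2aL^2\eta^2|W|^2}\le e^{aV(x)} .
\end{equation}
The case $a=1/2$ is Novikov's condition. By Girsanov's theorem
(Lemma~\ref{lem:girsanov}), $\widetilde B_t=B_t-\int_0^tu_{t'}dt'$ is a Brownian
motion under the probability measure with density $M$. Since
$dX_t=-\nabla f(X_t)dt+\sqrt2\,d\widetilde B_t$ and \eqref{eq:sde} has a unique
solution in law, $Q(g^r)(x)=\E[Mg(X_\eta)^r]$.

The exponent conjugate to $r$ is $s=\theta+1$, and $s/r=\theta$. By H\"older's
inequality,
\[
 Pg(x)=\E\big[M^{1/r}g(X_\eta)\cdot M^{-1/r}\big]
 \le\big(Q(g^r)(x)\big)^{1/r}\big(\E M^{-\theta}\big)^{1/s}.
\]
Finally, the Cauchy--Schwarz inequality gives
\[
 \E M^{-\theta}\le\big(\E e^{-2\theta J-2\theta^2A}\big)^{1/2}
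 \big(\E e^{(2\theta^2+\theta)A}\big)^{1/2}\le e^{\theta sV(x)} .
\]
Indeed, the first factor is at most one by Lemma~\ref{lem:girsanov}, and
\eqref{eq:mgf} applies to the second because
$2\theta^2+\theta\le2\theta s\le8\alpha^2$.
\end{proof}

\noindent\textbf{Removing the weight.}
The nonconstant part of $V$ is of order $\eta^3$. By the next lemma,
$e^{\theta V}$ therefore has moments of very high order under the target.

\begin{lemma}\label{lem:grad}
If $\nabla f$ is $L$-Lipschitz and $0\le a\le1/(4L)$, then
$\int e^{a|\nabla f|^2}d\target\le e^{2aLd}$.
\end{lemma}

Take $g\in L^p$ with $p=\alpha/(\alpha-1)$. By \eqref{eq:hyper}, the function
$(Q(g^r))^{1/r}$ lies in $L^{p_2}$ for some $p_2>p$. Let $p_1$ be the midpoint
of $p$ and $p_2$, and let $1/w=1/p_1-1/p_2$. Then
\begin{equation}\label{eq:heart}
 \|Pg\|_{p_1}\le\|e^{\theta V}\|_w\,\big\|(Q(g^r))^{1/r}\big\|_{p_2}
 \le\|e^{\theta V}\|_w\,\|g\|_p .
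\end{equation}
Thus half of the gain in integrability pays for the weight, and $P$ keeps the
other half. The exponent $w$ is only of order $\lambda/\eta$, well within the
range of Lemma~\ref{lem:grad}. The dual form of \eqref{eq:heart} is our single
step bound.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as} hold, let $\alpha>1$, and suppose that
\begin{equation}\label{eq:stepsize}
 \eta\le\frac1{8\alpha\sqrt{\lambda L^3}} .
\end{equation}
Put $\tau=\eta/(2\lambda)$. Then every probability density $\rho$ satisfies
\[
 \log\Big\|\frac{\rho P}{\target}\Big\|_\alpha
 \le\log\Big\|\frac{\rho}{\target}\Big\|_{1+\frac{\alpha-1}{1+\tau}}
 +9(\alpha-1)L^2d\,\eta^2 .
\]
\end{lemma}

Lemmas~\ref{lem:grad} and~\ref{lem:step} are proved in
Appendix~\ref{app:proofs}. Since Lemma~\ref{lem:step} assumes nothing about
$\rho$, it can be iterated from the first step, with no warm-up phase.

\section{Main Results}\label{sec:main}

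As in \cite{EHZ22}, a Gaussian start $\rho_0=\Gsn(0,\sigma^2\id)$ with
$\sigma^2<(1+L)^{-1}$ enters the bounds through
\[
 C_\sigma=1+\frac{f(0)+|\nabla f(0)|^2}{d}
 -\log\big(\sigma^2[(1+L)\wedge2\pi]\big).
\]

\begin{theorem}\label{thm:chi}
Let Assumption~\ref{as} hold, let $\rho_0=\Gsn(0,\sigma^2\id)$ with
$\sigma^2<(1+L)^{-1}$, and let $0<\eps\le1$. Then $\chisq{\rho_n}\le\eps$
whenever
\[
 \eta\le\frac{\eps}{160\lambda L^2d}\qquad\text{and}\qquad
 n\eta\ge3\lambda\log\frac{8dC_\sigma}{\eps}.
\]
\end{theorem}

With the largest permitted step, this is
$\lceil480\lambda^2L^2d\eps^{-1}\log(8dC_\sigma/\eps)\rceil$ iterations, and
every later iterate is accurate as well.

\subsection{R\'enyi divergence of any order $\alpha>1$}

Theorem~\ref{thm:chi} comes from the case $\alpha=2$ of the following result.

\begin{theorem}\label{thm:renyi}
Let Assumption~\ref{as} hold, let $\alpha>1$, and let $\eta$ satisfy
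\eqref{eq:stepsize}. For every initial density $\rho_0$ and every $n\ge0$,
\begin{equation}\label{eq:main}
 \ren{\alpha}{\rho_n}\le\alpha e^{-n\eta/(3\lambda)}\ren{\alpha_n}{\rho_0}
 +20\,\alpha\lambda L^2d\,\eta,
\end{equation}
where $\alpha_n=1+(\alpha-1)(1+\frac{\eta}{2\lambda})^{-n}\le\alpha$. In
particular, if $\rho_0=\Gsn(0,\sigma^2\id)$ with $\sigma^2<(1+L)^{-1}$ and
$0<\eps\le1$, then $\ren{\alpha}{\rho_n}\le\eps$ whenever
\begin{equation}\label{eq:suff}
 \eta\le\frac{\eps}{40\alpha\lambda L^2d}\qquad\text{and}\qquad
 n\eta\ge3\lambda\log\frac{2\alpha dC_\sigma}{\eps}.
\end{equation}
The first condition in \eqref{eq:suff} implies \eqref{eq:stepsize}.
\end{theorem}

R\'enyi divergence increases with the order, so \eqref{eq:main} implies the
bound stated in the introduction.

\subsection{The theorems of Erdogdu, Hosseinzadeh and Zhang}

The conditions in \cite{EHZ22} involve the constant $b\ge0$ of
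\eqref{eq:diss}, a quantity $\beta\ge1$ that depends on the initialization, and
unspecified absolute constants. The accuracy there is $\eps\le1$, as is made
explicit in the proof of their Theorem 8.

\begin{corollary}[{\cite[Theorems 4 and 8]{EHZ22}}]\label{cor:ehz}
In the setting of Theorem~\ref{thm:chi}, let $b\ge0$, $\beta\ge1$, $\alpha>1$,
$c_2=3/2$ and $c_3=1/160$. Then
\begin{align*}
 \eta\le\frac{c_3\,\eps}{\beta\lambda L^2(b+d)},\quad
 N\eta\ge c_2\lambda\log\frac{144dC_\sigma}{\eps}
 &\quad\Longrightarrow\quad\chisq{\rho_{2N}}\le\eps,\\
 \eta\le\frac{c_3\,\eps}{\beta\lambda L^2\alpha^{17/8}(b+d)},\quad
 N\eta\ge c_2\alpha\lambda\log\frac{6\alpha^2dC_\sigma}{(\alpha-1)\eps}
 &\quad\Longrightarrow\quad\ren{\alpha}{\rho_{2N}}\le\eps .
\end{align*}
\end{corollary}

The original statements also assume \eqref{eq:diss}, three further upper bounds
on $\eta$, and an upper bound on $N\eta^2$. These hypotheses can be dropped.

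Each original statement ends with a particular choice of $(\eta,N)$ for small
$\eps$, and these choices are covered too. Let $\ell$ be the logarithm in the
relevant line above, and let $K=(L/m)^2\log(\lambda^2L^4/m^2)$, which must be
positive for the choices to be defined. They set $N\eta$ equal to its lower
bound. They set $\eta$ equal to its upper bound divided by $K\ell^2$ in the
first line, and by $\alpha^{7/8}K\ell^2$ in the second. Both divisors exceed
one once $\eps$ is small.

\section{Examples}\label{sec:examples}

\subsection{Strongly convex potentials and bounded perturbations}
If $f$ is $m$-strongly convex, then \eqref{eq:lsi} holds with $\lambda=1/m$ by
the Bakry--\'Emery criterion \cite[Chapter 5]{BGL14}. With $\kappa=L/m$,
Theorem~\ref{thm:renyi} gives $\tO(\alpha\kappa^2d/\eps)$ steps, compared with
$\tO(\alpha^4\kappa^4d/\eps)$ in \cite{EHZ22}. If $\nabla f$ is $L$-Lipschitz
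and $f$ differs from an $m$-strongly convex function by at most $D$, the
Holley--Stroock lemma \cite[Chapter 5]{BGL14} allows $\lambda=e^{2D}/m$, and
the count is multiplied by $e^{4D}$.

\subsection{Gaussian target and large orders}
Let $\rho_0=\target=\Gsn(0,\id)$ and $\eta<2$. Then $\rho_n=\Gsn(0,v_n\id)$
with $v_n\to(1-\eta/2)^{-1}$, and $\ren{\alpha}{\rho_n}=\infty$ as soon as
$v_n\ge(1-1/\alpha)^{-1}$. No finite bound can therefore hold for all $n$ when
$\eta>2/\alpha$. The dependence on $\alpha$ in \eqref{eq:stepsize} is thus
optimal up to a constant.

\section{Conclusion}\label{sec:conclusion}

LMC inherits part of the hypercontractivity of the Langevin diffusion, up to a
factor $e^{9(\alpha-1)L^2d\eta^2}$ per step, and this alone gives convergence in
Chi-squared and R\'enyi divergence. We close with two remarks on scope.
\begin{itemize}
\item The algorithm enters only through Lemma~\ref{lem:point}. The rest of the
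proof applies unchanged to any Markov kernel with the same pointwise bound.
\item Hypercontractivity is equivalent to \eqref{eq:lsi}, so the argument does
not reach the weaker functional inequalities also treated in \cite{CEL25}. Nor
does it improve the known rate in $d$ and $\eps$.
\end{itemize}

{\small
\begin{thebibliography}{CKMM25}

\bibitem[AC24]{AC24}
J.~M. Altschuler and S.~Chewi, \emph{Shifted composition III: Local error
framework for KL divergence}, arXiv:2412.17997 (2024).

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov
diffusion operators}, Springer, 2014.

\bibitem[Cat05]{Cat05}
P.~Cattiaux, \emph{Hypercontractivity for perturbed diffusion semigroups},
arXiv:math/0510258 (2005).

\bibitem[CCRZ26]{CCRZ26}
F.~Chen, S.~Chewi, A.~Rakhlin, and M.~S. Zhang, \emph{Exact simulation of
diffusions and improved algorithms for log-concave sampling},
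arXiv:2608.05022 (2026).

\bibitem[CEL$^+$25]{CEL25}
S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen, and M.~S. Zhang, \emph{Analysis of
Langevin Monte Carlo from Poincar\'e to log-Sobolev}, Found. Comput. Math.
\textbf{25} (2025), 1345--1395. Numbering follows arXiv:2112.12662 (2021).

\bibitem[CKMM25]{CKMM25}
S.~Chewi, A.~Kalavasis, A.~Mehrotra, and O.~Montasser, \emph{DDPM score
matching and distribution learning}, arXiv:2504.05161 (2025).

\bibitem[EHZ22]{EHZ22}
M.~A. Erdogdu, R.~Hosseinzadeh, and M.~S. Zhang, \emph{Convergence of Langevin
Monte Carlo in Chi-squared and R\'enyi divergence}, AISTATS, PMLR \textbf{151}
(2022), 8151--8175. Numbering follows arXiv:2007.11612.

\bibitem[Gro75]{Gro75}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97}
(1975), 1061--1083.

\bibitem[GT20]{GT20}
A.~Ganesh and K.~Talwar, \emph{Faster differentially private samplers via
R\'enyi divergence analysis of discretized Langevin MCMC}, NeurIPS
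\textbf{33} (2020).

\bibitem[KS91]{KS91}
I.~Karatzas and S.~E. Shreve, \emph{Brownian motion and stochastic calculus},
2nd ed., Springer, 1991.

\bibitem[LZ25]{LZ25}
D.~Lacker and F.~Zhou, \emph{A hierarchical entropy method for the
delocalization of bias in high-dimensional Langevin Monte Carlo},
arXiv:2509.08619 (2025).

\bibitem[Neg22]{Neg22}
J.~Negrea, \emph{Approximations and scaling limits of Markov chains with
applications to MCMC and approximate inference}, Ph.D. thesis, University of
Toronto, 2022.

\bibitem[SH72]{SH72}
B.~Simon and R.~H{\o}egh-Krohn, \emph{Hypercontractive semigroups and two
dimensional self-coupled Bose fields}, J. Funct. Anal. \textbf{9} (1972),
121--180.

\bibitem[VW19]{VW19}
S.~Vempala and A.~Wibisono, \emph{Rapid convergence of the unadjusted Langevin
algorithm: Isoperimetry suffices}, NeurIPS \textbf{32} (2019).

\bibitem[Wan17]{Wan17}
F.-Y. Wang, \emph{Estimates for invariant probability measures of degenerate
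SPDEs with singular and path-dependent drifts}, arXiv:1701.01248 (2017).

\bibitem[XZ26]{XZ26}
Y.~Xin and Z.~Zhang, \emph{Near-linear accuracy bounds for Moreau--Yosida
unadjusted Langevin sampling}, arXiv:2609.40193 (2026).

\bibitem[XZZ26]{XZZ26}
Y.~Xin, J.~Zhan, and Z.~Zhang, \emph{R\'enyi tracking bounds for Langevin
dynamics with moving targets}, arXiv:2609.17577 (2026).

\end{thebibliography}}

\appendix
\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Smoothness gives $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+L|y|^2/2$. Since
$\int e^{-f(x+y)}dx=1$, it follows that
\begin{equation}\label{eq:subg}
 \int e^{-\langle\nabla f,y\rangle}d\target\le e^{L|y|^2/2}
 \qquad\text{for all }y\in\R^d .
\end{equation}
Put $y=\sqrt{2a}\,W$ and average over $W$. The left side becomes
$\int e^{a|\nabla f|^2}d\target$, and the right side is at most $e^{2aLd}$ by
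\eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since $\lambda L\ge1$ (Lemma~\ref{lem:cr}), condition \eqref{eq:stepsize} gives
$\alpha L\eta\le1/8$ and $\tau\le1/16$. Let $p=\alpha/(\alpha-1)$ and take
$\theta,r,V$ from Lemma~\ref{lem:point}, so that $r=1+(p-1)/2<p$. Set
\[
 p_1=1+(p-1)(1+\tau),\qquad p_2=1+(p-1)(1+2\tau),\qquad
 \frac1w=\frac1{p_1}-\frac1{p_2}.
\]
Then $(p_2-r)/(p-r)=1+4\tau\le e^{2\eta/\lambda}$. So \eqref{eq:hyper} applies
with $h=g^r$, $u=p/r$ and $v=p_2/r$, and gives
$\|(Q(g^r))^{1/r}\|_{p_2}\le\|g\|_p$. Together with Lemma~\ref{lem:point} and
H\"older's inequality, this proves \eqref{eq:heart}.

Next we bound the weight. As $p_1p_2\le(1+\tau)(1+2\tau)p^2\le2p^2$,
\[
 \theta w=\frac{2(\alpha-1)p_1p_2}{(p-1)\tau}\le\frac{4\alpha^2}{\tau},
 \qquad\text{so}\qquad
 a:=\theta wL^2\eta^3\le8\alpha^2\lambda L^2\eta^2\le\frac1{8L}.
\]
Lemma~\ref{lem:grad} therefore yields
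\[
 \log\|e^{\theta V}\|_w\le4\theta L^2d\eta^2+\frac{2aLd}{w}
 =\theta L^2d\eta^2(4+2L\eta)\le9(\alpha-1)L^2d\eta^2 .
\]

Finally, the exponent conjugate to $p_1$ is $q=1+(\alpha-1)/(1+\tau)$. For
$g\ge0$ with $\|g\|_p\le1$, H\"older's inequality and \eqref{eq:heart} give
\[
 \int g\,\frac{\rho P}{\target}\,d\target
 =\int Pg\,\frac{\rho}{\target}\,d\target
 \le\|Pg\|_{p_1}\Big\|\frac\rho\target\Big\|_q
 \le\|e^{\theta V}\|_w\Big\|\frac\rho\target\Big\|_q .
\]
The supremum of the left side over such $g$ is $\|\rho P/\target\|_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Condition \eqref{eq:stepsize} holds for each order
$\alpha_k=1+(\alpha-1)(1+\tau)^{-k}\le\alpha$. Apply Lemma~\ref{lem:step} with
order $\alpha_k$ to $\rho=\rho_{n-k-1}$, for $k=0,\dots,n-1$ in turn. This gives
\[
 \log\Big\|\frac{\rho_n}{\target}\Big\|_\alpha
 \le\log\Big\|\frac{\rho_0}{\target}\Big\|_{\alpha_n}
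 +9(\alpha-1)L^2d\eta^2\sum_{k\ge0}(1+\tau)^{-k}.
\]
By \eqref{eq:div}, the first term on the right is at most
$(\alpha-1)(1+\tau)^{-n}\ren{\alpha_n}{\rho_0}$. Since $\tau\le1/16$, we have
$1+\tau\ge e^{\eta/(3\lambda)}$, and the series equals
$(1+\tau)/\tau\le17\lambda/(8\eta)$. Multiplying by $\alpha/(\alpha-1)$ proves
\eqref{eq:main}.

The first condition in \eqref{eq:suff} implies \eqref{eq:stepsize}, because
$\eps\le1\le d$ and $\lambda L\ge1$. For the Gaussian start,
$\ren{\alpha_n}{\rho_0}\le dC_\sigma$ by Lemma~\ref{lem:init}. Hence
\eqref{eq:suff} makes each term of \eqref{eq:main} at most $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chi}]
Apply Theorem~\ref{thm:renyi} with $\alpha=2$ and accuracy $\eps/2$. Then
$\chisq{\rho_n}\le e^{\eps/2}-1\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ehz}]
Take $n=2N$. We have $\beta(b+d)\ge d$, $\alpha^{17/8}\ge\alpha$,
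$6\alpha^2/(\alpha-1)\ge2\alpha$ and $C_\sigma\ge1$. So the two pairs of
hypotheses imply those of Theorem~\ref{thm:chi} and \eqref{eq:suff},
respectively.
\end{proof}

\section{Useful Lemmas}\label{app:useful}

The first two lemmas are the classical results that the proof quotes.

\begin{lemma}[{\cite{Gro75}; \cite[Theorem 5.2.3 and Proposition 5.1.3]{BGL14}}]
\label{lem:gross}
Under Assumption~\ref{as}, inequality \eqref{eq:hyper} holds for all measurable
$h\ge0$. Moreover,
$\operatorname{Var}_{\target}(h)\le\lambda\int|\nabla h|^2d\target$ for all
Lipschitz $h$.
\end{lemma}

\begin{lemma}[{Girsanov and Novikov; \cite[Section 3.5]{KS91}}]
\label{lem:girsanov}
Let $(u_t)_{t\le\eta}$ be a continuous adapted process in $\R^d$, and set
$J=\int_0^\eta\langle u_t,dB_t\rangle$ and $A=\int_0^\eta|u_t|^2dt$. Then
$\E e^{cJ-c^2A/2}\le1$ for every $c\in\R$. If $\E e^{A/2}<\infty$, then
$e^{J-A/2}$ is the density of a probability measure under which
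$B_t-\int_0^tu_{t'}dt'$ is a Brownian motion on $[0,\eta]$.
\end{lemma}

The last two lemmas are also standard. The first is the Cram\'er--Rao argument
(see, e.g., \cite{LZ25}), and the second is the initialization estimate of
\cite{EHZ22} in pointwise form.

\begin{lemma}\label{lem:cr}
Under Assumption~\ref{as}, $\lambda L\ge1$.
\end{lemma}

\begin{proof}
Average \eqref{eq:subg} over $y=\pm te_1$, use $\cosh z\ge1+z^2/2$, and let
$t\to0$. This gives $\|\partial_1f\|_2^2\le L$. Let $h$ be the first coordinate
minus its mean under $\target$, so that $\|h\|_2^2\le\lambda$ by
Lemma~\ref{lem:gross}. Integration by parts gives
$1=\int h\,\partial_1f\,d\target\le\sqrt{\lambda L}$.
\end{proof}

\begin{lemma}\label{lem:init}
Let $\nabla f$ be $L$-Lipschitz and $\rho_0=\Gsn(0,\sigma^2\id)$ with
$\sigma^2<(1+L)^{-1}$. Then $\ren{\alpha}{\rho_0}\le d(C_\sigma-1)$ for all
$\alpha>1$. In particular, $C_\sigma\ge1$.
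\end{lemma}

\begin{proof}
Smoothness gives $f(x)\le f(0)+\frac12|\nabla f(0)|^2+\frac{1+L}2|x|^2$. Hence
\[
 \log\frac{\rho_0}{\target}(x)\le f(0)+\frac12|\nabla f(0)|^2
 -\frac d2\log(2\pi\sigma^2)\le d(C_\sigma-1),
\]
where the last step uses $\sigma^2[(1+L)\wedge2\pi]\le1\wedge2\pi\sigma^2$. It
remains to note that $0\le\ren{\alpha}{\rho_0}\le\sup\log(\rho_0/\target)$.
\end{proof}

\end{document}
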